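# PACKING T-JOINS FOR ALL SETS T AT ONCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a connected capacitated graph with $n$ nodes, one Gomory-Hu tree yields a minimum $T$-cut for every set $T$. We ask for a counterpart on the packing side. We give a polynomial algorithm that finds one probability distribution on spanning trees with the following property. For every $T$, the $T$-joins contained in the trees form, after scaling, a fractional packing whose value is $n/(2n-2)$ times the capacity of a minimum $T$-cut. For every $n$, no larger factor can be guaranteed by a distribution on spanning trees. For Eulerian graphs with unit capacities we obtain an integral version with factor $1/2$.

## 1. Introduction

We show how to build a single family of weighted spanning trees from which a large packing of $T$-joins can be read for every set $T$. Let $G=(V,E)$ be a connected graph with $n\ge 2$ nodes, $m$ edges and positive rational capacities $c$. Parallel edges are allowed, loops are not. For $S\subseteq V$, the cut $\delta(S)$ consists of the edges between $S$ and $V\setminus S$, and $\theta(S)$ is its capacity. Throughout, $T$ is a nonempty set of nodes of even cardinality. A *$T$-cut* is a cut $\delta(S)$ with $|S\cap T|$ odd. A *$T$-join* is an edge set whose nodes of odd degree are exactly those of $T$. A *packing* gives weights $y(J)\ge 0$ to the $T$-joins so that

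$$\sum\{y(J): e\in J\}\le c(e)\qquad\text{for all } e\in E.$$

Its *value* is the sum of the weights.

Let $\lambda_T$ be the minimum capacity of a $T$-cut. By the theorem of Edmonds & Johnson [9] and blocking duality, the largest value of a packing is $\lambda_T$. Padberg & Rao [16] showed how to find a minimum $T$-cut, and Barahona [3] gave a combinatorial algorithm for an optimal packing.

These two algorithms differ in one respect. Padberg & Rao work on a Gomory-Hu tree [12], which does not depend on $T$, while the packing has to be computed again for each $T$. So we ask whether one object can also supply the packings for all sets $T$. A spanning tree $F$ contains exactly one $T$-join $J(F,T)$ for each $T$, which makes a distribution on spanning trees the natural candidate. We have not seen this question in the literature. We determine exactly how good such a distribution can be.

Let $\lambda(u,v)$ be the minimum capacity of a cut separating $u$ and $v$. For a spanning tree $F$ and $k>0$, let $F[k]$ be the union of the paths of $F$ between the pairs $u,v$ with $\lambda(u,v)\ge k$. Set

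$$\beta=\frac{n}{2(n-1)}.$$

**Theorem 1.** *One can find in polynomial time at most $m(n-1)$ spanning trees $F_i$, with weights $p_i>0$ adding up to one, such that*

$$\beta k\sum\{p_i: e\in F_i[k]\}\le c(e)\qquad\text{for all } e\in E \text{ and all } k>0. \tag{1}$$

*For every $T$, giving the weight $\beta\lambda_Tp_i$ to $J(F_i,T)$ defines a packing of value $\beta\lambda_T$. For every $n$ there is a graph in which no distribution on spanning trees achieves a factor larger than $\beta$, even if only sets with $|T|=2$ are considered.*

The same trees give flows of value $\beta\lambda(u,v)$ for all pairs $u,v$. They also give packings of Steiner trees and Steiner forests for all choices of terminals, see Section 2. The integral version is the following.

**Theorem 2.** *Suppose that all capacities are one and all degrees are even, and let $2K=\max_{u\neq v}\lambda(u,v)$. One can find in polynomial time spanning trees $F_1,\dots,F_K$ such that, for every $k\le K$, the sets $F_1[2k],\dots,F_k[2k]$ are pairwise disjoint. In particular, for every $T$ the $T$-joins in the first $\lambda_T/2$ trees are pairwise disjoint.*

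The trees themselves cannot be made disjoint, since $K_{2,2K}$ does not have two disjoint spanning trees. For a graph with unit capacities and arbitrary degrees, we can apply Theorem 2 after duplicating every edge. Then, for every $T$, the $T$-joins in the first $\lambda_T$ trees use each edge at most twice.

Several earlier results are related to these theorems.

The theorem of Nash-Williams [15] and Tutte [18] gives (1) when $k$ is the minimum capacity of a cut. It also gives $k$ disjoint spanning trees in a $2k$-edge-connected graph. These statements ignore the pairs of higher connectivity, and $\lambda_T$ can be much larger than the minimum cut.

The algorithm of Goemans & Williamson [11], combined with duality as in Carr & Vempala [6], gives (1) for any one value of $k$. The distribution then depends on $k$. By superimposing these solutions for all powers of two one gets (1) for all $k$, with $1/8$ in place of $\beta$. Theorem 1 says that all values of $k$ can be handled together with no loss in the factor.

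Chekuri & Shepherd [7] proved that an Eulerian graph has $k$ disjoint forests that each join all the $2k$-edge-connected pairs. This is Theorem 2 for one value of $k$. DeVos & Seymour [8] obtained $\lambda_T/2$ disjoint $T$-joins in an Eulerian graph, for one set $T$.

The tree decompositions of Räcke [17] were carried over to spanning trees by Andersen & Feige [1], and recently with the optimal bound by Hajiaghayi [13]. They control the capacities of all fundamental cuts, and for our question they give a factor $\Omega(1/\log n)$. The logarithm cannot be removed from their setting.

Our proof splits off a node and later puts it back. This technique comes from the theorem of Bang-Jensen, Frank & Jackson [2] on packing arborescences with a fixed root. It has been used for the prize-collecting TSP by Blauth & Nägele [5] and by Blauth, Klein & Nägele [4]; the latter also prune their trees at a threshold. What we add is a way to respect the capacities at all thresholds simultaneously, and a recursion on the Gomory-Hu tree that extends this from one root to all pairs.

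Section 2 relates the sets $F[k]$ to $T$-joins. Section 3 describes the algorithm, and Sections 4 and 5 supply its two main steps. Theorems 1 and 2 are proved in Section 6. Section 7 discusses a wider class of rules for choosing $T$-joins.

## 2. Gomory-Hu trees and T-joins

The *shores* of an edge of a tree are the node sets of the two components left when the edge is deleted. A *Gomory-Hu tree* is a tree $\Gamma$ on $V$, not necessarily a subgraph of $G$, in which the shores of each edge $uv$ define a minimum cut of $G$ separating $u$ and $v$. It can be computed with $n-1$ maximum flows. For any two nodes, $\lambda(u,v)$ is the smallest capacity of the cuts given by the edges on their path in $\Gamma$, see [12].

Following [11], call $g:2^V\to\{0,1\}$ *proper* if $g(V)=0$, $g(S)=g(V\setminus S)$ for all $S$, and $g(S\cup S')\le\max\{g(S),g(S')\}$ for disjoint $S,S'$. For $g\neq0$ let $\lambda_g=\min\{\theta(S):g(S)=1\}$. For a spanning tree $F$, let $F_g$ be the set of edges of $F$ whose shores have $g=1$.

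If $g(S)$ is the parity of $|S\cap T|$, then $\lambda_g=\lambda_T$ and $F_g=J(F,T)$. If $g(S)=1$ means that $S$ separates one of some given pairs of terminals, then $F_g$ is the Steiner forest for these pairs inside $F$. The lemma below is essentially the argument of Padberg & Rao.

**Lemma 2.1.** *For every proper $g\ne0$ and every spanning tree $F$, we have $F_g\subseteq F[\lambda_g]$.*

**Proof.** Let $k=\lambda_g$, and delete from $\Gamma$ the edges whose cuts have capacity less than $k$. The shores of these edges have $g=0$. The complement of a remaining component is a disjoint union of such shores. So every component, and every union of components, has $g=0$.

Two nodes of the same component satisfy $\lambda(u,v)\ge k$. Hence an edge $e\in F\setminus F[k]$ does not separate them in $F$. Its shores are therefore unions of components, and $e\notin F_g$. □

Thus (1) implies, for every proper $g\neq 0$, that the sets $(F_i)_g$ with weights $\beta\lambda_gp_i$ respect the capacities. The statements about $T$-joins in Theorems 1 and 2 follow in the same way from the statements about the sets $F_i[k]$. From now on we deal only with the latter.

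## 3. The algorithm

We treat two cases together. In the *fractional case*, for Theorem 1, we scale the capacities so that they are even integers. In the *unit case*, for Theorem 2, all capacities are one and all degrees are even. In both cases every cut has even capacity.

Let $k_1<\dots<k_l$ be the distinct values of $\lambda(u,v)$ in the input graph, so $l\le n-1$. These numbers stay fixed during the whole algorithm. We call the indices $1,\dots,l$ *levels*.

We keep a list of *members*, each of which will become a spanning tree. Member $i$ has a weight $y_j(i)$ at each level $j$.

- In the fractional case, member $i$ has a *share* $p_i>0$, the shares add up to one, and $y_j(i)=p_ik_j/2$. We start with one member. At any time we may *divide* a member into copies, which inherit all its data and split its share.
- In the unit case the members are $1,\dots,k_l/2$. We set $y_j(i)=1$ if $i\le k_j/2$, and $y_j(i)=0$ otherwise. Members are never divided.

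In both cases

$$\sum_i y_j(i)=k_j/2\quad\text{for all } j,\qquad y_1(i)\le\dots\le y_l(i)\quad\text{for all } i. \tag{2}$$

In a *labeling*, each member $i$ gives each edge $e$ a label $b_i(e)\in\{0,\dots,l\}$. The *load* of $e$ at level $j$ is

$$\sum\{y_j(i): b_i(e)\ge j\}.$$

Dividing a member does not change any load. The labeling is *feasible* if no edge has a load larger than its capacity at any level. We use the same terms for the arcs of a digraph.

Let $E_i^j=\{e:b_i(e)\ge j\}$. The labeling is *connecting* if, for all $i$ and $j$, any two nodes with $\lambda(u,v)\ge k_j$ are joined by a path in $E_i^j$.

The procedure below finds a feasible connecting labeling. Here $G$ is the input graph or a contraction of it, and $x$ is a node of $G$. When contracting we delete loops and keep parallel edges, so every cut still has an even capacity of at least $k_1$.

**Label$(G,x)$**

- **Step 0.** If $G$ has only one node, stop.
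- **Step 1.** Compute a Gomory-Hu tree of $G$ and root it at $x$. Choose a node $r$ that has at least one child and whose children are all leaves. Let $W$ be the set of these children, and $A=W\cup\{r\}$.
- **Step 2.** Apply Label$(G/A,x)$, where $G/A$ is obtained by contracting $A$.
- **Step 3.** Build a digraph $D$ that represents the edges with an end in $A$. It has a sink $z_e$ for each $e\in\delta(A)$.
- **Step 4.** Label the arcs of $D$ so that $r$ reaches the nodes of $W$ and the sinks at the required levels.
- **Step 5.** Each member gives an edge inside $A$ the largest label of the arcs that represent it. The other edges keep their labels from Step 2.

Notice that if $r=x$ then $A=V$, and otherwise $x\notin A$. The purpose of Step 4 is twofold. It has to connect the nodes of $A$, and it has to carry through $A$ the paths that Step 2 sent through the contracted node.

## 4. Building the digraph in Step 3

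A node of a capacitated digraph is *balanced* if the capacity entering it equals the capacity leaving it. We write $\lambda_D(r,v)$ for the value of a maximum flow from $r$ to $v$ in $D$. Arcs of capacity zero are always deleted.

**Lemma 4.1.** *One can find a digraph $D$ with integer capacities, on the nodes of $A$ and the sinks $z_e$, $e\in\delta(A)$, with the following properties.*

*(a) An edge $e$ inside $A$ is represented by two opposite arcs whose capacities add up to $c(e)$. An edge $e\in\delta(A)$ is represented by an arc of capacity $c(e)$ from its end in $A$ to $z_e$. There are no other arcs.*

*(b) Every $v\in W$ is balanced and satisfies $\lambda_D(r,v)\ge\theta(\{v\})/2$.*

*(c) In the fractional case, if $A=V$, both arcs of an edge $e$ have capacity $c(e)/2$.*

**Proof.** If $A\ne V$, let $r'$ be the parent of $r$. Take an integer maximum flow from $r$ to $r'$ in $G$ that uses each edge in at most one direction, and let $f(e)$ be the amount on $e$. Since $\delta(A)$ is a minimum cut separating $r$ and $r'$, every edge of $\delta(A)$ is saturated in the direction leaving $A$. If $A=V$, set $f=0$.

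For $e$ inside $A$, let $c'(e)=c(e)-f(e)$. At a node $v\in W$ the capacities have an even sum, and so do the values of $f$, by flow conservation. As $f=c$ on $\delta(A)$, the values of $c'$ at $v$ have an even sum. The same then holds at $r$, the only other node of $A$. So the edges with $c'(e)$ odd decompose into cycles, and we orient each of these cycles.

Give each of the two arcs of $e$ the capacity $\lfloor c'(e)/2\rfloor$. Add $f(e)$ in the direction of the flow, and add one in the direction of the cycle if $c'(e)$ is odd. Then (a) and (c) hold, and every node of $W$ is balanced.

Now let $v\in W$, and let $X$ be a set of nodes of $D$ with $v\in X$ and $r\notin X$. Removing the sinks from $X$ does not increase the capacity entering $X$, so we may assume that $X\subseteq W$. Then the capacities entering and leaving $X$ are equal, and they add up to $\theta(X)$. Finally $\theta(X)\ge\lambda(r,v)=\theta(\{v\})$, because $v$ is a leaf adjacent to $r$ in the Gomory-Hu tree. This proves (b). □

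## 5. Labeling the arcs in Step 4

Let $a=(u,v)$ and $a'=(v,w)$ be arcs. *Splitting off* an amount $\varepsilon$ from $a$ and $a'$ means lowering both capacities by $\varepsilon$ and adding a new arc $(u,w)$ of capacity $\varepsilon$. If $u=w$, the new arc is discarded. We need the following theorem of Frank [10] and Jackson [14].

**Lemma 5.1.** *Consider a loopless digraph with integer capacities in which every node is balanced, and a node $v$ that is not isolated. There are an arc entering $v$ and an arc leaving $v$ from which one unit can be split off without changing the maximum flow value from any node other than $v$ to any other such node.* □

The next lemma is the main step of the proof.

**Lemma 5.2.** *Let $D$ be a loopless digraph with integer capacities $\kappa$, whose nodes are partitioned into $\{r\}$, $W$ and $Z$. Assume the following.*

*(i) Every $v\in W$ is balanced and has a level $h(v)$ with $\lambda_D(r,v)\ge k_{h(v)}/2$.*

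*(ii) No arc leaves a node $z\in Z$, and the capacity $\kappa(z)$ entering $z$ is positive.*

*(iii) Each member $i$ has a request $q_i(z)\in\{0,\dots,l\}$ for each $z\in Z$, and $\sum\{y_j(i):q_i(z)\ge j\}\le\kappa(z)$ for all $z$ and $j$.*

*(iv) In the unit case, all arcs have capacity one and $\kappa(z)=1$ for all $z\in Z$.*

*Then, after dividing members in the fractional case, there is a feasible labeling of the arcs with the following property. For all $i$ and $j$, using the set $B_i^j$ of arcs that have label at least $j$ in member $i$, the node $r$ reaches every $v\in W$ with $h(v)\ge j$ and every $z\in Z$ with $q_i(z)\ge j$. The arcs entering $r$ can be given the label $0$.*

**Proof.** The last sentence is clear, since a path from $r$ uses no arc entering $r$. For the rest we use induction on $|W|$.

Suppose that $W=\emptyset$, so every arc goes from $r$ to $Z$. For each $z$, every member $i$ will pick one arc entering $z$, give it the label $q_i(z)$, and give the label $0$ to the other arcs entering $z$. In the unit case there is only one arc to pick, and feasibility is (iii). In the fractional case, group the members by the value of $q_i(z)$. Distribute each group among the arcs so that the arc $a$ receives the fraction $\kappa(a)/\kappa(z)$ of the total share of the group, dividing members where needed. By (iii), the load of $a$ at any level is at most $\kappa(a)$.

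Now suppose that $W\ne\emptyset$. Choose $v\in W$ with $h=h(v)$ as small as possible.

*Removing $v$.* Temporarily add an arc $(z,r)$ of capacity $\kappa(z)$ for each $z\in Z$. All nodes other than $r$ are now balanced, and hence so is $r$. The added arcs do not affect the flow values from $r$. By Lemma 5.1 we can split off arcs at $v$ until $v$ is isolated, while keeping

$$\lambda_D(r,w)\ge k_{h(w)}/2\qquad\text{for all } w\in W\setminus\{v\}. \tag{3}$$

Delete $v$ and the added arcs, and call the result $D'$. Splitting off keeps the nodes of $W$ balanced and does not change $\kappa(z)$. So $D'$ satisfies (i)–(iv), and it has a labeling as required.

We transfer this labeling to $D$. In each member, an arc $a$ incident with $v$ gets the largest label of the new arcs that were made from $a$, or $0$ if there are none. The other arcs keep their labels. The capacities of the new arcs made from $a$ add up to at most $\kappa(a)$, so the labeling is feasible. A path of $D'$ becomes a walk of $D$ whose labels are at least as large. Thus all the requirements hold, except possibly those for $v$.

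*Putting $v$ back.* For each member $i$, let $t_i$ be the largest $j$ such that $r$ reaches $v$ in $B_i^j$, and let $t_i=0$ if there is no such level. Call $i$ *attached* if $t_i\ge h$.

If $i$ is attached, take a path from $r$ to $v$ in $B_i^{t_i}$ and let $a_i$ be its last arc. Lower to $0$ the labels that $i$ gives to all other arcs entering $v$. If $i$ is not attached, lower to $0$ the labels that $i$ gives to all arcs entering $v$.

The labeling is still feasible. At level $h$, the total load on the arcs entering $v$ is now the sum of $y_h(i)$ over the attached members. By (i) and (2), the total capacity of these arcs is at least

$$\lambda_D(r,v)\ge k_h/2=\sum_i y_h(i).$$

So the capacity they have left at level $h$ is at least the sum of $y_h(i)$ over the members that are not attached. We can therefore assign to each such member an arc $a_i$ entering $v$, and give it the label $h$, without overloading any arc at level $h$. In the fractional case we fill the arcs one after another, dividing a member whenever an arc becomes full. In the unit case all weights and remaining capacities are $0$ or $1$, so no division is needed. A member with $y_h(i)=0$ takes any arc entering $v$.

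*Feasibility.* Only the labels of arcs entering $v$ have changed. At levels above $h$ no load has increased, and level $h$ was just treated. Among the arcs entering $v$, member $i$ now gives a positive label only to $a_i$, and this label is at least $h$. Hence, by (2), the load of such an arc at a level $j<h$ is at most its load at level $h$.

*Reachability.* Fix $i$ and $j$, and compare $B_i^j$ before and after the changes to the arcs entering $v$. No node loses its reachability from $r$ in either of the following two situations.

- The node $v$ was not reachable before. Then no path from $r$ used an arc entering $v$.
- The node $v$ is reachable afterwards. Then an old path through $v$ can be replaced by a new path to $v$, followed by the part of the old path after $v$.

If $i$ is attached, the first situation holds for $j>t_i$. The second holds for $j\le t_i$, because the chosen path survives. In particular $v$ is reached at all levels $j\le h$.

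If $i$ is not attached, the first situation holds for $j\ge h$. By (ii), the tail of $a_i$ is either $r$ or a node $w\in W\setminus\{v\}$, and $h(w)\ge h$ by the choice of $v$. So this tail is still reached in $B_i^h$, and then $v$ is reached through $a_i$. Hence $v$ is reached at all levels $j\le h$, and the second situation holds for these levels. □

In Step 4 we apply Lemma 5.2 to the digraph of Lemma 4.1. For $v\in W$, let $h(v)$ be the largest $j$ with $k_j\le\theta(\{v\})$. For $e\in\delta(A)$, let $q_i(z_e)$ be the label that member $i$ gave to $e$ in Step 2. Conditions (i), (ii) and (iv) follow from Lemma 4.1. Condition (iii) holds if the labeling from Step 2 is feasible.

## 6. Final analysis

**Lemma 6.1.** *Label$(G,x)$ produces a feasible connecting labeling. In the fractional case, every edge $e$ incident with $x$ has load at most $c(e)/2$ at every level.*

**Proof.** We use induction on the number of nodes; for one node there is nothing to prove. The load of an edge inside $A$ is at most the sum of the loads of its arcs, and so it is at most its capacity. The other edges keep their loads from $G/A$. Thus the labeling is feasible.

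Let $\lambda(u,v)\ge k_j$, and fix a member $i$. If $u\in W$ then $\theta(\{u\})\ge k_j$, so $h(u)\ge j$, and $u$ is joined to $r$ in $E_i^j$. The same applies to $v$. This settles the case when both nodes are in $A$.

Otherwise $u$ and $v$ have distinct images in $G/A$. Contraction does not decrease connectivity, so these images are joined by a path $P$ whose labels are at least $j$. For each edge $e\in P\cap\delta(A)$ we have $q_i(z_e)\ge j$. Then $r$ reaches $z_e$ in $B_i^j$, so the end of $e$ in $A$ is joined to $r$ in $E_i^j$. Therefore $P$ extends to a walk between $u$ and $v$ in $E_i^j$, and the labeling is connecting.

Finally consider the fractional case and an edge $e$ incident with $x$. If $A\ne V$, then $e$ is not inside $A$, and the bound follows by induction. If $A=V$, then $r=x$. The arc of $e$ that enters $r$ has label $0$ in every member, and the other arc has capacity $c(e)/2$ by Lemma 4.1(c). □

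For each member $i$, let $F_i$ be a spanning tree of the input graph with the largest sum of the labels $b_i$. If two nodes are joined in $E_i^j$, then their path in $F_i$ lies in $E_i^j$; otherwise exchanging one edge would increase the sum. Since the labeling is connecting,

$$F_i[k_j]\subseteq E_i^j\qquad\text{for all } i \text{ and } j. \tag{4}$$

It is enough to consider the values $k_j$. Indeed, $F[k]$ is empty for $k>k_l$, and otherwise $F[k]=F[k_j]$ for the smallest $k_j\ge k$.

**Lemma 6.2.** *Label$(G,x)$ can be carried out in polynomial time.*

**Proof.** The recursion has depth less than $n$. Each call computes a Gomory-Hu tree, a maximum flow, and a digraph with $N\le n+m$ nodes and at most $2m$ arcs.

To remove a node $v$ in Lemma 5.2, we repeatedly find a pair of arcs at $v$ from which one unit can be split off while keeping (3). We then split off the largest integer amount that keeps (3). This takes polynomially many maximum flows, using binary search.

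Such an operation on $(u,v)$ and $(v,w)$ either exhausts one of the two arcs, or leaves a cut that prevents any further splitting between $u$ and $w$. Splitting off never increases the capacity entering a set, so this obstruction remains while $v$ is being removed. The number of operations is thus at most $N^2$ plus the number of arcs at $v$. As the arcs at $v$ disappear, each removal increases the number of arcs by at most $N^2$. So all the digraphs have polynomial size.

In the unit case there are at most $m$ members. In the fractional case, treating a sink creates at most $l+1$ new members for each arc entering it. Putting back a node creates at most one new member for each arc entering it. So the number of members is polynomial. Each of these steps multiplies a common denominator of the shares by $\kappa(z)$ or by $k_h$, so the shares have polynomial length. □

**Proof of Theorem 2.** Run the unit case. By (4) and feasibility, for each $j$ the sets $F_i[k_j]$ with $i\le k_j/2$ are pairwise disjoint. □

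Call a graph *uniform* if, for some $\lambda$, every node has $\theta(\{v\})=\lambda$ and no cut has capacity less than $\lambda$. Then $\lambda_T=\lambda$ for all $T$. A cycle with unit capacities is an example for every $n$.

**Proof of Theorem 1.** Run the fractional case with a node $x$. By (4) and Lemma 6.1,

$$k_j\sum\{p_i:e\in F_i[k_j]\}\le\begin{cases}c(e)&\text{if } e \text{ is incident with } x,\\ 2c(e)&\text{otherwise.}\end{cases}$$

Do this for each of the $n$ nodes, take all the trees together, and divide their shares by $n$. Every edge has two ends, so the bound becomes

$$\frac{2+2(n-2)}{n}\,c(e)=\frac{c(e)}{\beta}.$$

This is (1).

To reduce the number of trees, represent $F_i$ by the vector of length $ml$ made of the incidence vectors of $F_i[k_1],\dots,F_i[k_l]$. By Carathéodory's theorem for cones, the weighted sum of these vectors is a nonnegative combination of at most $ml\le m(n-1)$ of them. Such a combination can be found by Gaussian elimination. Since $F_i[k_1]=F_i$ always has $n-1$ edges, the new weights still add up to one.

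It remains to show that $\beta$ cannot be increased. Take a uniform graph and a random spanning tree $F$. Suppose that $\alpha\lambda_T\Pr[e\in J(F,T)]\le c(e)$ for all $e$ and all $T$ with $|T|=2$. If $T$ consists of the ends of $e$ and $e\in F$, then $J(F,T)=\{e\}$. So $\alpha\lambda\Pr[e\in F]\le c(e)$. Adding over all edges gives

$$\alpha\lambda(n-1)\le n\lambda/2, \tag{5}$$

that is, $\alpha\le\beta$. □

The number $\lambda_T/2$ in Theorem 2 cannot be increased in general either. In a uniform graph with unit capacities, trees whose $T$-joins are disjoint for all $T$ must themselves be disjoint. So there are at most $\beta\lambda$ of them, and this is less than $\lambda/2+1$ once $n>\lambda/2+1$.

## 7. Linear rules

The map $T\mapsto J(F,T)$ is linear over $GF(2)$, so one may ask whether other linear maps can avoid the loss. A *linear rule* $L$ assigns a $T$-join $L(T)$ to every $T$, with $L(\emptyset)=\emptyset$ and $L(T\triangle T')=L(T)\triangle L(T')$. A random linear rule *achieves* the factor $\alpha$ if

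$$\alpha\lambda_T\Pr[e\in L(T)]\le c(e)\qquad\text{for all } e \text{ and } T.$$

The first part of the next theorem uses Wolsey's analysis [19] of Christofides' algorithm.

**Theorem 3.** *Let $G$ be uniform, with $n\ge3$.*

*(a) Some random linear rule achieves the factor $2/3$.*

*(b) If a random linear rule achieves the factor $1$, then $G$ has a Hamiltonian cycle.*

**Proof.** (a) By Theorem 1 there is a random spanning tree $F$ with $\Pr[e\in F]\le2c(e)/\lambda$. Let $O$ be the set of nodes of odd degree in $F$. An optimal packing of $O$-joins gives a random $O$-join $J$ with $\Pr[e\in J\mid F]\le c(e)/\lambda$. The set $C=F\triangle J$ has even degree at every node.

Choose independently and uniformly a linear map $\varphi$ from the even subsets of $V$ to $GF(2)$. Let $L(T)=J(F,T)$ if $\varphi(T)=0$, and $L(T)=J(F,T)\triangle C$ otherwise. This is a linear rule. Given $F$, $J$ and a nonempty $T$, an edge of $C$ lies in $L(T)$ with probability $1/2$, and an edge outside $F\cup J$ never does. Hence

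$$\Pr[e\in L(T)]\le\tfrac12\big(\Pr[e\in F]+\Pr[e\in J]\big)\le\frac{3c(e)}{2\lambda}.$$

(b) For $v\in T$, the number of edges of $L(T)$ at $v$ is odd, and its expectation is at most $\theta(\{v\})/\lambda=1$. So this number is one for every rule $L$ of positive probability. Fix such a rule, and let $H$ be the union of all the sets $L(T)$. Then $H$ is connected and spans $V$.

Let $e\in H$ be incident with $v$. The indicator of $e\in L(T)$ is a nonzero linear function of $T$. The even sets containing $v$ form an affine subspace that spans all even sets. So this function is not identically zero on them, and it equals one on at least half of them. Averaging over these sets shows that $v$ has degree at most two in $H$.

Thus $H$ is a Hamiltonian path or a Hamiltonian cycle. If $G$ has no Hamiltonian cycle, then $H$ is always a spanning tree and $L(T)=J(H,T)$. Then (5) gives $1\le\beta$, which is false for $n\ge3$. □

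So for the Petersen graph no random linear rule gives optimal packings for all $T$. On uniform graphs with more than four nodes, linear rules do strictly better than spanning trees. We do not know the largest factor that linear rules achieve on all graphs. By Theorems 1 and 3, it is at least $1/2$ and less than $1$.
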